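# Control of Lure systems with an unknown nonlinearity over erasure channels: a fifth-power law for minimum-phase plants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean square stabilization of a noise-free, single-loop Lure system over a multiplicative input channel. The controller sees the state and the past channel gains, and knows the nonlinearity only through its slope bounds. The state feedback conditions of Diwadkar, Dasgupta and Vaidya require the normalized sector half-width $L$ to be below one, however good the channel. We bound how far arbitrary causal controllers can enlarge $L$.

For minimum-phase plants with large $L$ and relative degree at least $11L$, the critical erasure probability has order $L^{-5}$. The constants depend only on the $\ell^1$ norm of the inverse plant. With a known nonlinearity, a probability of order $L^{-2}$ is tolerated. For these plants and general i.i.d. channels, the limit is set by a truncated moment of the gain. The quality of service $\mathcal Q=\mu^2/\sigma^2$ does not determine it. Over all single-loop plants, including those with unstable zeros, the supremum of $L$ on an erasure channel lies between $\sqrt{\mathcal Q}$ and $2\sqrt{1+\mathcal Q}$.

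## I. Introduction

Mean square stabilization over a memoryless multiplicative channel is usually governed by one number, the quality of service (QoS) $\mathcal Q=\mu^2/\sigma^2$. For a single-input linear plant under state feedback, $1+\mathcal Q$ must exceed the squared product of the unstable eigenvalues [2], [3]. The same number gives the second-moment control capacity [4]. Necessary conditions for known nonlinear plants compare it with Lyapunov exponents [5]. Linear plants with uncertain parameters are treated in [6], [7]. For systems in Lure form, Diwadkar, Dasgupta and Vaidya [1] give a Riccati condition that trades sector width against QoS. Their state feedback laws [1, Theorems 13 and 20] use only the sector, so one controller serves every nonlinearity in it.

A controller with memory can learn the nonlinearity. Xie and Guo [8] showed that the critical Lipschitz constant for a first-order plant is $3/2+\sqrt2$. Higher-order and vector-valued plants are studied in [9], [10]. In those works the control reaches the plant without error.

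In this paper we ask how far any causal controller can improve the tradeoff of [1]. The main contributions are as follows. First, for minimum-phase plants we obtain necessary and sufficient conditions that match up to factors depending only on the $\ell^1$ norm of the inverse plant. They hold for every i.i.d. channel with nonzero mean and finite positive variance. For a sufficiently long delay line, the required QoS has order $L^2$ for uniform fading, $L^2\log L$ for Gaussian fading, and $L^5$ for erasures. Second, we construct plants with unstable zeros for which $\mathcal Q>L^2$ suffices even with erasures. No plant does better by more than a constant factor for large $L$. To our knowledge, this dependence on the channel law is new. The nearest-neighbour estimator, and the idea of choosing the nonlinearity outside the range already visited, come from [8].

Section II contains the model and definitions. The results are proved in Section III. Section IV works out an example, and Section V concludes.

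## II. Preliminaries

Consider the system
$$x_{t+1}=Ax_t-B\phi(y_t)+\gamma_tBu_t,\qquad y_t=Cx_t,$$
where $u_t$ and $y_t$ are scalar and $(A,B,C)$ is minimal of order $n$.

**Assumption 1.** The function $\phi$ is $C^1$, with $\phi(0)=0$ and $0<\phi'<2L$.

Such functions satisfy [1, Assumption 1] with $D_1=D_2=1/(2L)$. The controllers constructed below need only $\phi(0)=0$ and difference quotients in $[0,2L]$.

**Assumption 2.** The gains $\gamma_t$ are i.i.d. with mean $\mu\ne0$ and variance $0<\sigma^2<\infty$. For the *erasure channel*, $\gamma_t\in\{0,1\}$ and $\Pr(\gamma_t=1)=p$, so that $1+\mathcal Q=1/(1-p)$.

**Assumption 3.** The input $u_t$ is a measurable function of $x_0,\dots,x_t$, of the acknowledgements $\gamma_0,\dots,\gamma_{t-1}$, and of an independent random seed $\omega$. This function may depend on $A,B,C,L$ and the channel law, but not on $\phi$.

**Definition 4.** The sector is *stabilizable* if a single controller has the following property. For each $\phi$ in Assumption 1 there are $K<\infty$ and $\beta<1$ such that $E|x_t|^2\le K\beta^t|x_0|^2$ for all $t$ and almost every $x_0$.

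This is the stability notion of [1]. The constants may depend on $\phi$.

Put $f(y)=Ly-\phi(y)$ and $A_1=A-LBC$. Then $f(0)=0$, $|f'|<L$, and
$$x_{t+1}=A_1x_t+Bw_t,\qquad w_t=f(y_t)+\gamma_tu_t. \tag{1}$$
Write $G(z)=C(zI-A_1)^{-1}B=b(z)/a(z)$ with $a(z)=\det(zI-A_1)$, and let $d$ be the relative degree. The Mahler measure of $q(z)=q_0\prod_i(z-z_i)$ is
$$M(q)=|q_0|\prod_i\max(1,|z_i|).$$
It equals the geometric mean of $|q|$ on the unit circle.

Dividing $B$ by a constant and multiplying $f$ and $u$ by it does not change the problem. **We therefore normalize $b$ to have $M(b)=1$ and a positive leading coefficient.** In the original units, $L$ below means $LM(b)$. The state feedback conditions of [1] force $L<1$ (Remark 12).

The plant is *minimum phase* if all zeros of $b$ lie in the open unit disc. In that case $b$ is monic, and we write
$$\frac{z^{-d}}{G(z)}=1-\sum_{j\ge1}\alpha_jz^{-j},\qquad \chi=1+\sum_{j\ge1}|\alpha_j|<\infty .$$
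Adding delay to $G$ does not change $\chi$. Each $x_0$ is reached from rest at time $-n$ by a unique input sequence $w$. This defines fictitious past outputs $y_s$, $s<0$, which are linear in $x_0$ and vanish for $s\le-n$. With this convention,
$$y_{t+d}=g_t+\gamma_tu_t,\qquad g_t=\sum_{j\ge1}\alpha_jy_{t+d-j}+f(y_t). \tag{2}$$
The outputs $y_t,\dots,y_{t+d-1}$ are already determined by $x_t$. The transfer function from $y$ to $x$ has denominator $b$, so $\sum_t|x_t|^2$ is at most a constant times $\sum_{s\in\mathbb Z}y_s^2$.

**Definition 5 (Tail quality).** For $\lambda>0$, let
$$W(\lambda)=\inf_{c\in\mathbb R}E\big[(1-c\gamma)^2\,\mathbf 1\{|1-c\gamma|>1/\lambda\}\big].$$
The *tail quality* of the channel is $\lambda_\gamma=\sup\{\lambda: W(\lambda)\le\lambda^{-5}\}$.

**Remark 6.** The function $W$ is nondecreasing. Since $\inf_cE(1-c\gamma)^2=1/(1+\mathcal Q)$, we have $W(\lambda)\le1/(1+\mathcal Q)\le W(\lambda)+\lambda^{-2}$. Hence
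$$(1+\mathcal Q)^{1/5}\le\lambda_\gamma\le\sqrt{2(1+\mathcal Q)}.$$
For erasures, $W(\lambda)=1-p$ when $\lambda>1$, so $\lambda_\gamma=(1-p)^{-1/5}$. The erasure channel thus has the smallest tail quality among channels with a given QoS.

## III. Main Results

The first main result describes the stabilizable sectors of minimum-phase plants.

**Theorem 7.** Let Assumptions 1–3 hold, let the plant be minimum phase, and let $L\ge1$.

(a) The sector is stabilizable if $L\le d/11$ and $L<\lambda_\gamma/(40\chi)$.

(b) If the sector is stabilizable, then $L<2e(d+1)$ and $L\le\max\{512,\,16\chi,\,128\lambda_\gamma\}$.

In particular, let $L>\max\{512,16\chi\}$ and $d\ge11L$. Over the erasure channel,
$$1-p<(40\chi L)^{-5}\ \text{ is sufficient,}\qquad 1-p\le(128/L)^5\ \text{ is necessary.}$$

Before the proof we give the intuition for the exponent. To predict $f$ well enough at amplitude $R$, the controller needs about $L$ samples at that amplitude. An erasure at any of them throws the output to about $LR$. That output enters the nonlinearity before any new probe can, so the next prediction error is about $L^2R$. The mean square therefore grows by a factor of about $L(1-p)L^4$.

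If $f$ is known, the input $u_t=-\mu g_t/(\mu^2+\sigma^2)$ gives $Ey_{t+d}^2=Eg_t^2/(1+\mathcal Q)$. The $\ell^2$ gain from $y$ to $g$ is at most $L+\chi-1$. By small gain and Lemma 14 below, $1+\mathcal Q>(L+\chi-1)^2$ is then sufficient.

The proof of Theorem 7 has three steps.

1. Theorem 10 proves the limitation imposed by the channel.
2. Theorem 13 proves the limitation imposed by the plant order.
3. Theorem 15 constructs the controller.

The lower bounds use random nonlinearities. The following lemma makes the constants in Definition 4 uniform, so that we may average over them.

**Lemma 8.** Let $f_\varepsilon$ be admissible nonlinearities indexed by countably many signs $\varepsilon_i=\pm1$. Suppose that on each bounded interval $f_\varepsilon$ depends on only finitely many signs. If a controller stabilizes the sector, then there are a constant $K$, a set $X$ of full measure, and an assignment of finitely many signs such that
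$$\sum_tE|x_t|^2\le K|x_0|^2$$
for all $x_0\in X$ and all values of the remaining signs.

*Proof.* For fixed $x_0$, $\omega$ and channel gains, $x_t$ is locally constant in $\varepsilon$. By Fatou's lemma, the displayed sum is lower semicontinuous in $\varepsilon$. For each integer $K$, the set of $\varepsilon$ for which the bound holds almost everywhere is therefore closed.

These sets cover the compact space of signs, so by Baire's theorem one contains a cylinder. Discard the exceptional initial states for a countable dense subset of that cylinder. Lower semicontinuity gives the bound on the whole cylinder. ∎

**Remark 9.** When applying Lemma 8, we choose the remaining signs independently and uniformly, and independently of $\omega$ and the channel. Expectations then include the signs.

**Theorem 10.** Let the plant be minimum phase and $L\ge\max\{512,16\chi\}$. If the sector is stabilizable, then $L\le128\lambda_\gamma$.

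*Proof.* Divide each *octave* $O_j=[2^j,2^{j+1}]$, $j\ge0$, into $m=\lfloor L/256\rfloor$ equal *cells*. For each octave or cell $I$, choose a continuous function $\psi_I$ supported in $I$, with $0\le\psi_I<1$ and $\int\psi_I=|I|/2$. Define an odd function $f$ by
$$f'(y)=L\Big(\frac34+\frac18\sum_I\varepsilon_I\psi_I(|y|)\Big).$$
Then $L/2<f'<L$. Apply Lemma 8, and choose $j_0\ge0$ so that all intervals with fixed signs lie in $[0,2^{j_0}]$.

The state $A_1^{d-1}B$ has $y_0=1$ and zero past outputs. Hence there is $x_0\in X$ with $|y_0|>2^{j_0+1}$ and $|y_s|\le|y_0|$ for $s<0$. Fix such a state, and put
$$Y=\max_{t\ge0}|y_t|,\qquad Z_t=\max_{s<t+d}|y_s|\le Y.$$
By Lemma 8, the first maximum is attained almost surely and $0<EY^2<\infty$.

*Step 1: jumping over an interval produces a large output.* Say that $I$ is *jumped* at time $t\ge0$ if $|y_s|\le\min I$ for $0\le s<t$ and $|y_t|\ge\max I$. An interval is jumped at most once.

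Fix $j\ge j_0$. Let $\mathcal J$ be either $\{O_j\}$ or the set of cells of $O_j$, and let $l$ be the common length of its members. Consider the event that the first jump in $\mathcal J$ occurs at time $t$, and that $I$ is the lowest member jumped then.

On this event, reversing $\varepsilon_I$ leaves $x_0,\dots,x_t$ and $u_t$ unchanged. The reversal therefore preserves the event, and it changes $y_{t+d}$ by $Ll/8$ in absolute value. For at least one of the two signs, $|y_{t+d}|\ge Ll/16$. Summing over $t$ and $I$ gives
$$\Pr(\text{some member of }\mathcal J\text{ is jumped})\le2\Pr(Y\ge Ll/16).$$
Define
$$S_{\rm o}=\sum_{j\ge j_0}4^j\mathbf 1\{O_j\text{ is jumped}\},\qquad S_{\rm c}=\sum_{j\ge j_0}4^j\mathbf 1\{\text{a cell of }O_j\text{ is jumped}\}.$$
Since $\sum_j4^j\mathbf 1\{2^j\le r\}\le\frac43r^2$, we obtain
$$ES_{\rm o}\le2^{10}L^{-2}EY^2,\qquad ES_{\rm c}\le2^{10}m^2L^{-2}EY^2\le2^{-6}EY^2. \tag{3}$$

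*Step 2: many outputs are comparable to the maximum.* Call $t\ge0$ *exposed* if $|y_t|\ge Z_t/4$. Let $S$ be the sum of $y_t^2$ over the exposed times.

Choose $j$ with $2^{j+1}\le Y<2^{j+2}$; then $j\ge j_0$. If no cell of $O_j$ is jumped, each of its $m$ cells contains some $|y_t|$ in its interior. These $m$ times are exposed. In all cases, therefore,
$$Y^2/16\le4^j\le S_{\rm c}+S/m.$$
Using (3) and $m\ge L/512$, we get
$$ES\ge2^{-14}L\,EY^2. \tag{4}$$

*Step 3: a large channel error at an exposed time jumps an octave.* At an exposed time,
$$|g_t|\ge(L/2-4\chi)|y_t|\ge L|y_t|/4>0.$$
By (2), $y_{t+d}=g_t(1-c_t\gamma_t)$ with $c_t=-u_t/g_t$.

If $|1-c_t\gamma_t|>64/L$, then $|y_{t+d}|>4Z_t$. Choose $j$ with $2^{j+1}\le|y_{t+d}|<2^{j+2}$. Then $2^j>Z_t\ge|y_0|$, so $j\ge j_0$ and $O_j$ is jumped at time $t+d$. It contributes at least $y_{t+d}^2/16$ to $S_{\rm o}$. Different times give different octaves.

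The gain $\gamma_t$ is independent of $(g_t,u_t,y_t,Z_t)$. Consequently,
$$ES_{\rm o}\ge2^{-8}L^2\,W(L/64)\,ES. \tag{5}$$

Combining (3)–(5) and cancelling $EY^2$ gives $W(L/64)\le2^{32}L^{-5}$. By monotonicity, $W(L/128)\le(128/L)^5$, which proves the theorem. ∎

The next lemma is a weighted form of the Szegő–Kolmogorov prediction bound. It applies to every plant. In controllable canonical form, (1) reads
$$x_t=(s_t,\dots,s_{t+n-1}),\qquad w=a(z)s,\qquad y=b(z)s,$$
where $z$ is the forward shift. For a nonzero polynomial $q$ of degree at most $n$, let $\nu(q)$ be $n$ minus the number of its zeros in the closed unit disc.

**Lemma 11.** Let $x_t$ be adapted to a filtration $\mathcal F_t$, with $\sum_tE|x_t|^2<\infty$. For every $r\ge1$,
$$\sum_tr^{-2t}E\big(q(z)s\big)_t^2\ \ge\ r^{-2\nu(q)}M(q)^2\sum_tr^{-2t}E\operatorname{Var}(w_t\mid\mathcal F_t).$$

*Proof.* Let $\Pi_k=E[\,\cdot\mid\mathcal F_{k+1}]-E[\,\cdot\mid\mathcal F_k]$. Then $\Pi_ks_j=0$ for $j<k+n$. Almost surely, the function $H(\zeta)=\sum_{j\ge0}(\Pi_ks_{k+n+j})\zeta^j$ has square summable coefficients, and $H(0)=\Pi_kw_k$. The sequence $\Pi_k(q(z)s)_{k+j}$, $j\ge0$, has generating function $\zeta^nq(1/\zeta)H(\zeta)$.

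On the circle $|\zeta|=1/r$, the quadratic mean of its modulus is at least the geometric mean. By Jensen's formula, the latter is at least $r^{-\nu(q)}M(q)|H(0)|$. Square this inequality, multiply by $r^{-2k}$, take expectations, and sum over $k$. Orthogonality of the projections $\Pi_k$ gives the claim. ∎

**Remark 12.** The state feedback condition of [1] implies $B'P^*B<\Sigma_1=1/L$. Start from rest, apply a uniformly random sign as $w_0$, and then use the feedback associated with the Riccati equation of [1]. That equation gives
$$B'P^*B\ge\sum_{t\ge1}(Ly_t^2+w_t^2/L).$$
The state is square summable by observability, so Lemma 11 gives $\sum_ty_t^2\ge1$. Hence the condition forces $L<1$.

**Theorem 13.** For any plant, stabilizability of the sector implies $L<2e(\nu+1)$, where $\nu=\nu(b)\le n$.

*Proof.* Fix $\theta>1$ and $0<\kappa<1$. For $j\ge1$, let $\psi_j$ be continuous and supported in $I_j=[\theta^{j-1},\theta^j]$, with $0\le\psi_j<1$ and $\int\psi_j=\kappa|I_j|$. Take $f$ odd with $f'(y)=L\sum_j\varepsilon_j\psi_j(|y|)$, and apply Lemma 8.

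Let $J_{-1}\ge0$ bound the indices of the fixed signs. Let $J_t$ be the least integer with $J_t\ge J_{t-1}$ and $\theta^{J_t}\ge|y_t|$. Let $\mathcal F_t$ reveal $\omega$, the gains $\gamma_0,\dots,\gamma_t$, and the signs with indices up to $J_{t-1}$. Then $x_t$, $u_t$ and $J_t$ are $\mathcal F_t$-measurable, and the unrevealed signs remain independent and uniform. Thus
$$\operatorname{Var}(w_t\mid\mathcal F_t)\ge(\kappa L)^2\sum_{J_{t-1}<j<J_t}|I_j|^2\ge(\kappa L)^2\frac{\theta-1}{\theta+1}\big(\theta^{2J_t-2}-\theta^{2J_{t-1}}\big).$$
The sum $S=\sum_t\theta^{-4t}E\theta^{2J_t}$ is finite and at least $\sum_t\theta^{-4t}Ey_t^2$. Lemma 11, with $q=b$ and $r=\theta^2$, yields
$$S\ge\theta^{-4\nu}(\kappa L)^2\frac{\theta-1}{\theta+1}\big[(\theta^{-2}-\theta^{-4})S-\theta^{2J_{-1}}\big].$$
Divide by $S\ge y_0^2$ and let $|y_0|\to\infty$ within $X$. This gives $\kappa L\le\theta^{2\nu+2}/(\theta-1)$. Take $\theta=1+1/(2\nu+2)$ and let $\kappa\to1$. ∎

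We now turn to synthesis. It is enough to obtain a finite quadratic cost.

**Lemma 14.** Suppose a controller gives $\sum_tE|x_t|^2\le K|x_0|^2$ for every $x_0$ and every $f$ in some class. Then another controller gives mean square exponential stability uniformly over that class.

*Proof.* Fix an integer $N\ge2K$. Restart the controller, erasing its memory, after independent intervals that are uniform on $\{1,\dots,N\}$. At the $j$th restart, the mean square of the state is at most $2^{-j}|x_0|^2$. Time $t$ can belong to run $j$ only if $j>t/N-1$. Summing the costs of these runs gives $E|x_t|^2\le4K2^{-t/N}|x_0|^2$. ∎

At time $t$, the controller knows $f$ on $\{0,y_0,\dots,y_{t-1}\}$, by (1) and the acknowledgements. Let $\rho_t$ be the distance from $y_t$ to this set, and let $\hat f_t$ be the value of $f$ at a nearest point. Put $e_t=f(y_t)-\hat f_t$. Then
$$\rho_t\le|y_t|,\qquad |e_t|\le L\rho_t,\qquad|\hat f_t|\le2L|y_t|.$$
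Suppose that $|y_t|\le2R$ and $\rho_t\le2h$ on some set of times. The points with $\rho_t>r$, together with $0$, are $r$-separated, so there are at most $4R/r$ such times. On that set of times,
$$\sum_te_t^2\le L^2\int_0^{2h}2r\,\frac{4R}{r}\,dr=16L^2Rh. \tag{6}$$

**Theorem 15.** Let the plant be minimum phase. If $L\ge1$, $d\ge11L$ and $\lambda_\gamma>40\chi L$, then the sector is stabilizable.

*Proof.* Put $\Gamma=2\chi L$, $\lambda=20\Gamma$ and $k=\lceil4L\rceil$. Then $k\le5L$ and $2k\le d-1$. Since $\lambda<\lambda_\gamma$, there is a constant $c$ such that $\eta_t=c\gamma_t-1$ satisfies
$$E\big[\eta_t^2\mathbf 1\{|\eta_t|>1/\lambda\}\big]\le2\lambda^{-5},\qquad E\eta_t^2\le3\lambda^{-2}. \tag{7}$$
For a target $T_t$, apply
$$u_t=cv_t,\qquad v_t=T_t-\sum_{j\ge1}\alpha_jy_{t+d-j}-\hat f_t .$$
By (2),
$$y_{t+d}=T_t+e_t+\eta_tv_t. \tag{8}$$

*The controller.* It works in phases. A phase starts at a time $s$ with a resolution $h>0$ such that

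- (i) $|y_r|\le h$ for $r<s+d$;
- (ii) $\rho_r\le h/(4L)$ for $s\le r<s+d-1$;
- (iii) $\sum_{r<s+d}y_r^2\le100k^3h^2$.

Initially, take $s=0$ and $h_0=4L(\sum_{r<d}y_r^2)^{1/2}$. If $h_0=0$, then $x_0=0$ and we use zero input.

Put $R=kh$. The first $2k$ targets of the phase form the *sweep*
$$h,\,2h,\dots,kh,\,-h,\,-2h,\dots,-kh.$$
All later targets are zero. An *alarm* occurs when $|\eta_tv_t|$ exceeds $h/4$ during the sweep, or $R/2$ after it. The phase includes its first alarm and ends there; it may last forever. Let $\mathcal N$ be the sum of $y_{t+d}^2$ over the times $t$ in the phase. After an alarm at time $t$, a new phase starts at $t+1$ with resolution $h'$, where
$$h'^2=(2R+|\eta_tv_t|)^2+\frac{\mathcal N}{100k^3}. \tag{9}$$
Set $h'=0$ if there is no alarm.

*Step 1: pathwise bounds.* During the sweep, (ii) gives $|e_t|\le h/4$. Without an alarm, (8) then gives $|y_{t+d}-T_t|\le h/2$, and hence $\rho_{t+d}\le2h$. After a completed sweep, every point of $[-R,R]$ is within $h$ of zero or of a sweep output.

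At later times, induction gives $|e_t|\le2Lh\le R/2$. Without an alarm, it follows that $|y_{t+d}|\le R$ and $\rho_{t+d}\le h$. Thus, at every time $t$ of the phase,
$$|y_r|\le\tfrac98R\quad(r<t+d),\qquad\rho_r\le2h\quad(s\le r<t+d). \tag{10}$$
At an alarm, $|y_{t+d}|\le\frac98R+|\eta_tv_t|$. Also $h'\ge2R\ge8Lh$. Together with (9) and (10), these bounds restore (i)–(iii) for the next phase.

During the sweep, $|y_t|\le h$, so $|v_t|\le8\chi Lh$. Afterwards, $|v_t|\le3\chi LR$. In both cases an alarm implies $|\eta_t|>1/\lambda$.

*Step 2: energy of a phase.* Condition on the history at its start. Norms below are $\ell^2$ norms over the phase, and $V=E\|v\|^2$. We have $\|T\|^2\le2k^3h^2$. By (6) and (10), $\|e\|^2\le k^3h^2$.

Both $v_t$ and the event that $t$ belongs to the phase are determined before $\gamma_t$. Hence (7) and (8) give
$$E\mathcal N\le9k^3h^2+9\lambda^{-2}V.$$
Young's convolution inequality, (iii), and $\chi-1+2L\le\Gamma$ give
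$$V\le4k^3h^2+2\Gamma^2(100k^3h^2+E\mathcal N).$$
Apply these inequalities first to the phase truncated at a finite time, where $V$ is finite, and then pass to the limit. As $\lambda=20\Gamma$ and $\Gamma\ge2$, we obtain
$$V\le230\,\Gamma^2k^3h^2,\qquad E\mathcal N\le15k^3h^2. \tag{11}$$

*Step 3: contraction.* At an alarm during the sweep,
$$2R+|\eta_tv_t|\le41L|\eta_tv_t|\le328\chi L^2h|\eta_t|.$$
There are at most $10L$ sweep times. At a later alarm, $2R+|\eta_tv_t|\le5|\eta_tv_t|$. By (7), (9) and (11),
$$Eh'^2\le2\lambda^{-5}\big[10L(328\chi L^2h)^2+25V\big]+0.15h^2
\le\Big(\frac{8\cdot10^6\chi^2L^5}{(40\chi L)^5}+0.15\Big)h^2\le\frac{h^2}4 .$$
Summing (11) over the phases bounds $\sum_sEy_s^2$ by a constant times $h_0^2$, uniformly in $f$. Since the plant is minimum phase, $\sum_tE|x_t|^2\le K|x_0|^2$. Lemma 14 completes the proof. ∎

*Proof of Theorem 7.* Part (a) is Theorem 15. Part (b) follows from Theorems 10 and 13, since $\nu(b)=d$ for a minimum-phase plant. The erasure statement follows from Remark 6. ∎

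### A. Plants with unstable zeros

Theorem 10 uses the fact that an erasure produces one large output. An all-pass plant can spread the same energy over many small outputs. This restores the exponent two.

**Theorem 16.** Let Assumptions 1–3 hold, with the normalization $M(b)=1$.

(a) For every plant and channel, stabilizability of the sector implies $L\le2\sqrt{1+\mathcal Q}$. This remains true if the controller knows $\phi$.

(b) For the erasure channel and every $0<L<\sqrt{\mathcal Q}$, there is a plant whose sector is stabilizable. Its order depends on $L$ and $p$.

*Proof of (a).* Take $f(y)=\delta y$ with $|\delta|<L$. Apply Lemma 11 with $r=1$, $q=a-\delta b$, and $\mathcal F_t$ generated by $\omega,\gamma_0,\dots,\gamma_{t-1}$. Since $(q(z)s)_t=\gamma_tu_t$,
$$(\mu^2+\sigma^2)\sum_tEu_t^2\ge M(q)^2\sigma^2\sum_tEu_t^2.$$
The sum is finite for almost every $x_0$. If it vanishes for almost every $x_0$, then $A_1+\delta BC$ is stable and $M(q)=1$. In either case $M(a-\delta b)^2\le1+\mathcal Q$, the linear bound of [2].

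For every complex $w$, Jensen's formula shows that the mean of $\log|w-L\cos\vartheta|$ over $\vartheta$ is at least $\log(L/2)$. Apply this with $w=a(z)/b(z)$ and integrate over $|z|=1$. The mean of $\log M(a-Lb\cos\vartheta)$ is then at least $\log(L/2)$, which proves (a).

*Proof of (b).* Put $k=\lceil25L^2\rceil+3$ and $\delta=1/(2L+6)$. Below, $K$ denotes constants that depend only on $L$ and $p$.

*The plant.* For every $\epsilon>0$ there is a stable rational all-pass filter $F$ whose impulse response is bounded in absolute value by $\epsilon$. To construct it we cascade comb filters, as in Schroeder's reverberator [11]. The all-pass filter
$$\Theta(z)=\frac{z^{-1}-1/2}{1-z^{-1}/2}$$
has coefficients of modulus at most $3/4$. Multiplying a given stable filter by $\Theta(z^N)$, with $N$ large, therefore multiplies its largest coefficient modulus by at most $4/5$. Repeating this gives $F$.

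Place the sweep $1,\dots,k,-1,\dots,-k$ at times $m,\dots,m+2k-1$, and call this sequence $T^0$. The filter $F$ is unitary on $\ell^2(\mathbb Z)$. Let $r$ be $F^{-1}T^0$ truncated to $t\ge0$. For large $m$, we have $\|Fr-T^0\|\le\delta$ and $\|r\|\le\|T^0\|\le K$.

Take $d=m+2k$ and $G=z^{-d}F$, with the sign of $F$ chosen to meet our normalization. Since $G$ is stable and all-pass, $M(b)=M(a)=1$. Let $T$ be $T^0$ delayed by $d$, so that $T$ is supported in $[d,2d)$. Use a minimal realization whose observability Gramian is the identity. For an all-pass system, this gives
$$|x_{t+1}|^2+y_t^2=|x_t|^2+w_t^2. \tag{12}$$

*The controller.* At the start of each phase, reset the clock and the stored data. If the state is zero, use zero input. Otherwise rescale so that $|x_0|=\delta$, which preserves the class of nonlinearities. Apply
$$u_t=v_t/p,\qquad v_t=r_t-\hat f_t.$$
The variables $\eta_t=\gamma_t/p-1$ are bounded, with mean zero and variance $1/\mathcal Q$. We have
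$$y=y^0+Gr+Ge+\xi,\qquad\xi=G(\eta v),$$
where the free response satisfies $\|y^0\|\le\delta$. Start a new phase at the first time $\tau$ with $|\xi_\tau|>\delta$. The controller knows $\xi_t$ at time $t$. Norms below are taken over $t<\tau$.

*Pathwise bounds for $t<\tau$.* Before time $d$ we have $y=y^0$, so the errors made before time $d$ have norm at most $L\delta$. For $t<2d$, it follows that
$$|y_t-T_t|\le(L+3)\delta=1/2,$$
and hence $\rho_t\le2$. For $t\ge2d$, induction and (6) give
$$|y_t|\le3\delta+4L\sqrt k\le k,\qquad\rho_t\le1.$$
Therefore $\|e\|\le K$ and $|v_t|\le K$. Since $G$ is a causal contraction and $|\hat f_t|\le L|y_t|+|e_t|$,
$$\|v\|\le K+L\|\eta v\|. \tag{13}$$

*Moment bounds.* Put $U=\|v\|^2$ and $\mathcal M=\sum_{t<\tau}(\eta_t^2-1/\mathcal Q)v_t^2$, first on a finite horizon. The terms of $\mathcal M$ are martingale differences, so $E\mathcal M^2\le K\,EU$. Also $\|\eta v\|^2=U/\mathcal Q+\mathcal M$.

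As $L^2<\mathcal Q$, (13) implies $U\le K(1+|\mathcal M|)$. Hence $EU^2\le K(1+EU)$, and so $EU^2\le K$. This bound passes to the infinite horizon.

Set $v_t=0$ for $t\ge\tau$; this does not change $\xi_t$ for $t\le\tau$. Burkholder's inequality [12] states that $E(\sum D_s)^4\le C_4E(\sum D_s^2)^2$ for martingale differences $D_s$, with an absolute constant $C_4$. The impulse response $G_t$ satisfies $|G_t|\le\epsilon$ and $\sum_tG_t^2=1$. Thus
$$\delta^4\Pr(\tau<\infty)\le\sum_tE\xi_t^4\le K\sum_tE\Big(\sum_sG_{t-s}^2v_s^2\Big)^2\le K\epsilon^2EU^2\le K\epsilon^2 .$$
By (12), $|x_\tau|^2\le K(1+U)$ when $\tau<\infty$. The Cauchy–Schwarz inequality gives
$$E\big[|x_\tau|^2\mathbf 1\{\tau<\infty\}\big]\le K\epsilon.$$
Choose $\epsilon$ so that the right side is at most $\delta^2/2=|x_0|^2/2$.

Since $A_1$ is stable and $E\|w\|^2\le K$, the expected state energy of a phase is at most a fixed multiple of $|x_0|^2$. Summing over the phases and applying Lemma 14 proves (b). ∎

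## IV. Example

Consider the delay line
$$y_{t+d}=f(y_t)+\gamma_tu_t,$$
for which $G=z^{-d}$ and $\chi=1$. The Riccati solution of [1] is $P^*=LI$. For erasures, the condition of [1] becomes
$$1-p<\frac{1-L^2}{1+L^2},$$
which cannot hold when $L\ge1$.

Now let $L\to\infty$ with $d\ge11L$. The results above give the following orders, each necessary and sufficient up to absolute constants.

| Nonlinearity | Channel | Required QoS |
|---|---|---|
| known | any in Assumption 2 | $L^2$ |
| unknown | uniform gain | $L^2$ |
| unknown | Gaussian gain | $L^2\log L$ |
| unknown | erasure | $L^5$ |

For a uniform gain, the choice $c=1/\mu$ gives $W(\sqrt{\mathcal Q/3})=0$. By Remark 6, $\lambda_\gamma$ has order $\sqrt{\mathcal Q}$.

For a Gaussian gain, let $N$ be standard normal, $\lambda>1$ and $s=\sqrt{\mathcal Q}/\lambda$. For every $c$, the event $|1-c\gamma|>1/\lambda$ contains one of the two events $\pm(\gamma/\mu-1)>1/\lambda$. Using $c=1/\mu$ for the upper bound, we obtain
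$$\lambda^{-2}\Pr(N>s)\le W(\lambda)\le\mathcal Q^{-1}E\big[N^2\mathbf 1\{|N|>s\}\big].$$
Gaussian tail estimates then give $\lambda_\gamma^2\sim\mathcal Q/(3\ln\mathcal Q)$.

## V. Conclusion

Learning controllers can pass the barrier $L<1$ of [1]. For minimum-phase plants with bounded $\chi$, and for large $d$ and $\lambda_\gamma$, the largest stabilizable half-width has order $\min\{d,\lambda_\gamma\}$. On an erasure channel this is $\min\{d,\mathcal Q^{1/5}\}$. The supremum over all single-loop plants on that channel lies between $\sqrt{\mathcal Q}$ and $2\sqrt{1+\mathcal Q}$. The numerical constants have not been optimized. The constructions use exact state measurements and acknowledgements. Output feedback synthesis, additive noise and several loops are not treated.
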